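# Reconstruction Flip for Every Graph Pattern: A General Law and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph autoencoders (Graph-AEs) detect anomalies by flagging graphs with a high loss. Kim et al. observed *reconstruction flip*: graphs that show the training pattern more strongly can receive a lower loss than the training graphs. Their theory treats one pattern, one linear model and one gradient step. We prove a flip inequality for every distribution of graphs, at every size, for nonlinear models of any capacity. If a pattern is made $r$ times stronger, the loss that a variational Graph-AE with bounded decoder outputs saves over a trivial predictor grows at least $r$-fold, graph by graph, up to an explicit error. The loss is evaluated with the encoding optimized for the test graph. The error has no explicit dependence on the graph size. It is controlled by the excess training loss and by the latent rate, and the rate enters only at second order in the change of strength. We prove companion results for plain Graph-AEs and for Gaussian decoders. For perfectly trained masked Graph-AEs, we show that every pattern flips if and only if the masking schedule is monotone. As a consequence, the AUROC of loss thresholding tends to zero on both communities and cycles, while that of a two-sided score tends to one.

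## 1 Introduction

A graph autoencoder is trained to reproduce the graphs it is shown [2, 3]. In graph-level anomaly detection (GLAD), one trains it on normal graphs and reports a test graph when its loss is high.

Kim et al. [1] found that this rule can point in the wrong direction. A model trained on graphs with weak communities reconstructs graphs with strong communities better than its own training data, and cycles behave similarly. They proposed that flips tend to occur whenever test graphs carry the training pattern at a greater strength. Their theorems describe the first gradient step of a linear model on a two-community random graph. They left a framework covering general patterns as an open direction.

This leaves a basic question. Is the flip an artifact that better architectures and longer training would remove, or does successful training cause it? The difficulty is that training constrains a model on normal graphs, whereas the stronger graphs are typically exponentially unlikely under the normal distribution.

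We proceed in three steps. First, we let a pattern be *any* distribution of graphs, and we let its strength be the fraction of entries that survive random resampling. Second, we prove an exact identity that expresses a model's likelihood on a strong graph through its behavior on weakened copies of that graph. These copies are normal graphs, so the training loss controls them. Third, we find where the resulting law stops. Our contributions are as follows.

- **A flip law (Section 3.2).** Theorem 1, our main result, applies to every pattern and to imperfectly trained models of any capacity. Theorem 2 needs no training assumption. Proposition 1 shows that the rate term in Theorem 1 cannot be removed.
- **Other model families (Sections 3.3 and 3.4).** Theorem 3 identifies the masking schedules under which every pattern flips. Theorem 4 covers real-valued features.
- **Implications (Section 4).** We bound ROC curves and AUROC, and we give a guarantee for the remedy of [1], which uses errors as features.

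## 2 Related Work and Preliminaries

We review earlier explanations of flips and then fix the models.

### 2.1 Related work

**Flips in autoencoders.** The closest work is [1]. Zhao and Akoglu [4] had earlier reported worse-than-random GLAD performance. Bouman and Heskes [5] construct distant points that autoencoders reconstruct perfectly. Yamaç et al. [6] relate such failures to the geometry of the learned range. These works do not compare losses for an arbitrary data distribution.

**Flips in likelihood models.** Generative models often prefer simple out-of-distribution images [7, 8]. Proposed explanations include a second-order expansion [7], an entropy decomposition [9] and misestimation [10]. Exact densities are known not to guarantee detection [11], and two-sided likelihood tests were proposed in [12]. We know of no earlier theorem that forces a flip for an imperfect nonlinear model on an arbitrary distribution.

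**Ideas that we borrow.** For a doubly stochastic kernel $T$, Buscemi, Das and Wilde [13, Theorem 1] give
$$\mathsf H(\mu T)-\mathsf H(\mu)\ge \mathrm{KL}(\mu\|\mu TT^\top).$$
Applied to half of the noise, this already implies a flip in expectation for the *exact* likelihood under uniform noise. Theorem 3(a) combines a pointwise form of their argument with hypercontractivity [14, 15]. That route does not reach imperfect models, since the conclusion can fail at vanishing excess loss (Proposition 1). The link between random masking and likelihood comes from order-agnostic training [16]. Inverting a noise operator on one coordinate, as we do in Lemma 2, is familiar from learning with noisy labels [17].

### 2.2 Preliminary

**Graphs.** A graph is a vector $x=(x_1,\dots,x_m)$ whose entries lie in finite alphabets. A simple graph on $n$ nodes has $m=\binom n2$ binary entries, and categorical node features add further entries. We fix a product distribution $\pi=\otimes_i\pi_i$, the *background*, with $\pi_*=\min_{i,a}\pi_i(a)>0$. The main example is the Erdős–Rényi graph $G(n,p)$. We write $\pi_i f$ for the mean of $f$ under $\pi_i$, $\mathsf H$ for entropy, and $a_+=\max\{a,0\}$. Logarithms are natural.

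**Decoders.** Given a code $z$, a decoder outputs a distribution $\ell_{z,i}\,\pi_i$ for each entry $i$. Put $\ell_z(x)=\prod_i\ell_{z,i}(x_i)$. The cross-entropy reconstruction error is $\mathrm{CE}(x,z)=-\log(\ell_z(x)\pi(x))$.

For $K\ge2$, the decoder is *$K$-soft* if $1/K\le \ell_{z,i}\le K$ always. For example, the inner-product decoder of [2] with clipped logits is soft. We impose no other condition on the architecture.

**Graph autoencoders.** A *plain* Graph-AE has a finite set $\mathcal Z$ of codes and the loss $\mathcal L(x)=\min_z \mathrm{CE}(x,z)$. A *variational* Graph-AE has a prior $\nu$ on a standard Borel space of codes and a trained encoder $q$. Its losses are
$$
\mathcal L^q(x)=\mathbb E_{z\sim q(\cdot|x)}\mathrm{CE}(x,z)+\mathrm{KL}(q(\cdot|x)\|\nu),\qquad
\mathcal L(x)=\min_{q'}\mathcal L^{q'}(x)=-\log\Big(\pi(x)\int\ell_z(x)\,d\nu\Big).
$$
In both cases $\mathcal L$ uses the best encoding of the test graph. We return to fixed encoders in Section 4.1.

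## 3 Analysis of Graph Autoencoders

Define the *saving* of a model over the background predictor as
$$\Gamma(x)=-\log\pi(x)-\mathcal L(x).$$
This section makes the following claims precise. The proofs are in Appendix A.

> **Claims.**
> - *For a well-trained latent-code model, strengthening any pattern by a moderate factor multiplies the saving by at least that factor, up to a small error.*
> - *For a perfectly trained masked model, the masking schedule decides whether every pattern flips.*

### 3.1 Patterns and strengths

Let $T_\rho$ be the Markov kernel that independently keeps each entry with probability $\rho$ and otherwise redraws it from $\pi_i$. A *pattern* is any distribution $\mathcal P$ of graphs. Its population of *strength* $s$ is $\mathcal P_s=\mathcal PT_s$. If $\mathcal P$ is a union of two equal cliques and $\pi=G(n,1/2)$, then $\mathcal P_s$ is exactly the Syn-Com model of [1] with $\tau=s$.

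Fix $0<s<s'\le1$ and set $\rho=s/s'$. Draw a stronger graph $Y\sim\mathcal P_{s'}$, and then draw $X\sim T_\rho(Y,\cdot)$. Then $X$ has the normal law $P=\mathcal P_s$. Put $D=\mathrm{KL}(P\|\pi)$.

We call $\pi=G(n,p)$ *balanced* if $p=1/2$, or if $p\le1/2$ is the mean edge density of $\mathcal P$. In that case $\mathbb E\log\pi(X)=\mathbb E\log\pi(Y)$, so
$$\Delta:=\mathbb E\mathcal L(X)-\mathbb E\mathcal L(Y)=\mathbb E\Gamma(Y)-\mathbb E\Gamma(X).$$
A flip means $\Delta>0$. The inequalities in Theorems 1–3 do not require balance.

### 3.2 Latent-code models

**Setting.** We describe a trained variational Graph-AE by its *excess loss* and its *rate*:
$$\varepsilon=\mathbb E\mathcal L^q(X)-\mathsf H(P),\qquad R=\mathbb E\,\mathrm{KL}(q(\cdot|X)\|\nu).$$
Both involve only the trained encoder and normal graphs. Note that $\mathbb E\Gamma(X)\ge D-\varepsilon$.

**Theorem 1 (Flip law).** *For every pattern, all strengths $s<s'$, and every $K$-soft variational Graph-AE,*
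$$
\mathbb E\big(\Gamma(X)-\rho\,\Gamma(Y)\big)_+\le
\underbrace{4\varepsilon}_{\text{imperfect training}}+\underbrace{C_K\big(1+(1-\rho)^2R\big)}_{\text{capacity}},
$$
*where one may take $C_K=24000K^{10}$.*

Roughly, the theorem says that $\Gamma(Y)\ge(s'/s)\,\Gamma(X)$, graph by graph. With a balanced background, a flip occurs as soon as $(1-\rho)(D-\varepsilon)$ exceeds the right-hand side. For fixed $K$ and $\rho$ and for $D\to\infty$, this happens in two regimes.

**(A1)** If $\varepsilon=o(D)$ and $R=o(D)$, every increase of strength flips.

**(A2)** If $D\ge\gamma mp$ for a constant $\gamma>0$ and $\varepsilon=o(mp)$, every increase with $1-\rho<\gamma/(C_K(2+\log K))$ flips, *whatever the capacity*.

For (A2), note that $R=\mathbb E\log\ell_z(X)-D+\varepsilon\le(2+\log K)mp+\varepsilon$. The gain is of first order in $1-\rho$, while the cost of capacity is of second order.

Small $\varepsilon$ is attainable. Taking $z\sim\mathcal P$ and the decoder $T_s(z,\cdot)$, with the posterior as encoder, gives $\varepsilon=0$ and $K=\max\{1/(1-s),1/\pi_*\}$.

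For a narrow bottleneck and a dense background, training plays no role.

**Theorem 2 (Arbitrary decoders).** *Let $\pi_*\ge1/(2K)$. For every pattern, all strengths $s<s'$, and every $K$-soft plain Graph-AE,*
$$\mathbb E\big(\Gamma(X)-\rho\,\Gamma(Y)\big)_+\le81K^2(1+\log|\mathcal Z|).$$

Thus a decoder that uses $o(n)$ bits per node and saves a constant per node pair flips at every higher strength, however it was obtained.

One might hope that small excess loss alone forces a flip. It does not.

**Proposition 1 (The rate term is necessary).** *Let $\pi=G(n,1/2)$ and let $\mathcal P$ be any single graph. Fix $0<s<s'\le1/2$ and $K\ge100/(s'-s)$. As $n\to\infty$, there are $K$-soft variational Graph-AEs with $\varepsilon\to0$ and, eventually,*
$$\mathbb E\mathcal L(Y)\ge\mathbb E\mathcal L(X)+(s'-s)m.$$

Taking $s=1/4$ and $s'=s+100/K$ also shows that $C_K$ must grow at least linearly in $K$.

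### 3.3 Masked models

**Setting.** A masked Graph-AE predicts entry $i$ from the visible entries $x_S$. Let $S\subseteq[m]\setminus\{i\}$ contain each index independently with probability $\alpha$, and set
$$\mathcal E_\alpha(x)=\sum_i\mathbb E_S\big[-\log\hat p_i(x_i\mid x_S)\big],\qquad \mathcal L(x)=\int_0^1w(\alpha)\,\mathcal E_\alpha(x)\,d\alpha .$$
The *schedule* $w$ is a $C^1$ probability density on $[0,1]$. The *perfectly trained* model minimizes $\mathbb E\mathcal L(X)$. Since $P$ has full support, this model is unique, and its predictions are the conditional distributions of $P$. In particular, $\mathbb E\Gamma(X)>0$ unless $P=\pi$.

**Theorem 3 (Classification of schedules).** *Consider perfectly trained masked Graph-AEs.*

*(a) Suppose that $w$ is nonincreasing. Then for every pattern and all strengths $s<s'$,*
$$\mathbb E\exp\Big(\theta\big[\Gamma(X)-\rho^{1/3}\,\Gamma(Y)\big]\Big)\le1,\qquad \theta=\frac1{w(0)\,(4+3\log(1/\pi_*))}.$$
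*In particular, $\mathbb E\Gamma(Y)\ge\rho^{-1/3}\,\mathbb E\Gamma(X)$.*

*(b) Suppose that $w$ is not nonincreasing, or that it is replaced by a point mass in $(0,1)$. Then for $\pi=G(n,1/2)$ and some $n$, there are a pattern of labeled graphs and strengths $s<s'$ with $\mathbb E\mathcal L(Y)>\mathbb E\mathcal L(X)$.*

Part (a) has no error term and no softness assumption. With a balanced background, it gives a strict flip at every graph size and for every pair of strengths, unless $P=\pi$. For $w\equiv1$ the loss equals $-\log P(x)$.

### 3.4 Real-valued node features

**Setting.** Let $Y\in\mathbb R^d$ be any random feature vector with finite variance. Normal features are $X=Y+\sqrt t\,N$, where $t>0$ and $N$ is an independent standard Gaussian. The decoder is $\mathcal N(\hat x(z),I_d)$ for an arbitrary map $\hat x$, which corresponds to the squared Frobenius loss. Define $\mathcal L$ and $\varepsilon$ as before, using Lebesgue densities. Put $J=\sum_j\min\{1,1/\sigma_j\}$, where $\sigma_j$ are the eigenvalues of $\mathrm{Cov}(X)$.

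**Theorem 4 (Gaussian decoders).** *For every prior, encoder and decoder map,*
$$\mathbb E\mathcal L(Y)\le\mathbb E\mathcal L(X)+\varepsilon-\frac t2\Big(J-td-6\sqrt{\varepsilon d}-8\varepsilon\Big).$$

For example, suppose that $t$ is fixed, $J\ge2td$ and $\varepsilon=o(d)$. Then the model prefers the cleaner features by $\Omega(d)$.

## 4 Implications in Graph-Level Anomaly Detection

Each of Theorems 1, 2 and 3(a) gives a bound of the form
$$\mathbb E(\Gamma(X)-\eta\Gamma(Y))_+\le E\quad\text{with }\eta<1.\tag{1}$$
For Theorem 3(a), take $\eta=\rho^{1/3}$ and $E=1/\theta$. We now turn (1) into statements about detection.

### 4.1 Limitations of loss thresholding

**The ROC curve is essentially below the diagonal.** Let $\pi$ be uniform. Thresholding the loss flags the set $\{\Gamma<\gamma\}$ for some $\gamma$. For every pattern and every $\gamma>0$, Markov's inequality and (1) give
$$\underbrace{\Pr[\Gamma(Y)<\gamma]}_{\text{true positive rate}}\le\underbrace{\Pr[\Gamma(X)<\gamma]}_{\text{false positive rate}}+\frac{E}{(1-\eta)\gamma}.$$

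**A better encoder does not help.** The loss of a fixed encoder equals $\mathcal L$ plus a nonnegative inference gap [20]. Such a model avoids a flip of size $\Delta$ only if its mean gap on the stronger graphs is at least $\Delta$. Its ability to rank these anomalies correctly then rests on the encoder failing to find good codes for them.

### 4.2 Using the loss as a feature

MuSE [1] passes summaries of the errors to a one-class classifier, which can react to unusually low values. The next result compares thresholding with the simplest such classifier.

**Corollary 1 (AUROC).** *Let $\pi=G(n,p)$ be balanced. Let $\mathcal P$ be a fixed graph $H$, or let it be a uniform relabeling of $H$ and let $\mathcal L$ be invariant under relabeling. Suppose that toggling one pair changes $\mathcal L$ by at most $\Lambda$. Under (1),*
$$\Delta\ge\frac{(1-\eta)\,\mathbb E\Gamma(X)-E}{\eta}.$$
*If $\Delta>0$, the score $\mathcal L$ has AUROC at most $2\Lambda^2mp/\Delta^2$. The score $|\mathcal L-\mathbb E\mathcal L(X)|$ has AUROC at least $1-8\Lambda^2mp/\Delta^2$.*

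For $K$-soft models, $\Lambda\le\log(K^2/p)$. For the perfect masked model with $w\equiv1$, $\Lambda\le\log\frac1{(1-s)p}$. In the following examples, $K$, $s$ and $s'$ are fixed.

**Communities.** Let $p=1/2$ and let $H$ be two cliques, or any other graph. By Pinsker's inequality, $D\ge ms^2/2-\log n!$. The AUROC of the loss is therefore $O(n^{-2})$ for each of the following:

- variational models in regime (A1) or (A2);
- the plain models described after Theorem 2;
- the perfect masked model with $w\equiv1$.

**Cycles.** Let $H$ be the $n$-cycle and $p=2/(n-1)$. Then $D=\Omega(n)$ (Appendix B.1). The perfect masked model with $w\equiv1$ has AUROC $O(\log^2n/n)$.

In all these cases, the AUROC of the two-sided score tends to one.

## 5 Discussions

Under the conditions of Section 3, reconstruction flip follows from good training, whatever the pattern. We close with the limits of this conclusion.

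**Models and constants.** Theorem 1 concerns the full variational loss with an optimized encoding. It does not predict the inference gap of a particular GNN. The constant $C_K$ is far too large for small benchmarks, and we do not know whether the power $(1-\rho)^2$ is optimal. Accurate decoders for sparse patterns such as cycles may need a growing $K$, which is why we use Theorem 3 there.

**Other anomalies.** Strength is defined through independent resampling, so our noisy cycles differ from the one-edge relocations in [1]. We do not claim that two-sided scores detect all anomalies. Kim et al. also observed that a *different* pattern tends not to flip. Appendix B.2 shows that this tendency has exceptions even under perfect training.

## Appendix A. Proof

### A.1 Proof of Theorem 1

We may assume that $\varepsilon$ and $R$ are finite. Put $h=\int\ell_z\,d\nu$, so that $\Gamma=\log h$.

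**Four measures.** Under each of the first three measures below, $(Y,X)$ has its true law. The code $z$ is then drawn as follows.

- Under $\mathbb Q$, it is drawn from the encoder $q(\cdot|X)$.
- Under $\mathbb B$, it is drawn from the posterior $\ell_z(X)\,\nu(dz)/h(X)$.
- Under $\mathbb I$, it is drawn from $\nu$, independently of $(Y,X)$.

The fourth measure $\mathbb M$ is the model's law $\nu(dz)\ell_z(x)\pi(x)$ of $(z,X)$. By the definitions and the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb I)=R,\qquad \mathrm{KL}(\mathbb Q_{z,X}\|\mathbb M)=\varepsilon,\qquad \mathrm{KL}(\mathbb Q\|\mathbb B)\le\varepsilon .$$

Call $F$ *$\mathbb P$-controlled* if $\mathbb E_{\mathbb P}e^F\le1$. A sum of adapted terms is controlled if each term has conditional exponential moment at most one. We use the Donsker–Varadhan inequality [18],
$$\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^F.$$
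Since $e^{F_+}\le1+e^F$, every $\mathbb P$-controlled $F$ satisfies
$$\mathbb E_{\mathbb Q}F\le \mathrm{KL}(\mathbb Q\|\mathbb P),\qquad \mathbb E_{\mathbb Q}F_+\le1+\mathrm{KL}(\mathbb Q\|\mathbb P).\tag2$$

The first lemma compares noisy and clean targets for a predictor whose context is held fixed.

**Lemma 1.** *Let $f_i$ be a density with respect to $\pi_i$, with values in $[1/K,K]$, determined by $(z,X_{<i})$. Put $\varphi_i=\log f_i$ and $\kappa_i=-\pi_i\varphi_i$. Then $\pi_i\varphi_i^2\le2K\kappa_i$, and*
$$\sum_i\big[\varphi_i(X_i)-\rho\varphi_i(Y_i)\big]\le80K^2G_1+\frac{1-\rho}{10}(G_2+G_3)-\frac{1-\rho}2\sum_i\kappa_i,$$
*where $G_1,G_2$ are $\mathbb I$-controlled and $G_3$ is $\mathbb M$-controlled. If no $f_i$ depends on $z$, then $G_1,G_2$ are $\mathbb Q$-controlled. If $\pi_*\ge1/(2K)$, then $G_3\le0$.*

*Proof.* Put $u_i=\pi_i\varphi_i^2$. Taylor's theorem gives $\kappa_i=\pi_i(e^{\varphi_i}-1-\varphi_i)\ge u_i/(2K)$.

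Work under $\mathbb I$ and condition on $(Y,z,X_{<i})$. Then $X_i\sim\rho\,\delta_{Y_i}+(1-\rho)\pi_i$, so
$$d_i=\varphi_i(X_i)-\rho\varphi_i(Y_i)+(1-\rho)\kappa_i$$
has conditional mean zero. Let $V_i$ be its conditional variance. Put $U_i=\varphi_i(X_i)^2$, whose conditional mean is $\bar U_i=\rho\varphi_i(Y_i)^2+(1-\rho)u_i$. We claim that
$$V_i\le4(1-\rho)(\bar U_i+u_i).$$
For $\rho\le1/2$, this follows from $V_i\le\bar U_i$. For $\rho>1/2$, it follows from
$$V_i\le(1-\rho)\,\pi_i(\varphi_i-\varphi_i(Y_i))^2\le2(1-\rho)(u_i+2\bar U_i).$$

Set $\lambda=1/(80K^2)$ and
$$G_1=\sum_i(\lambda d_i-\lambda^2V_i),\quad G_2=K^{-2}\sum_i(\bar U_i/2-U_i),\quad G_3=K^{-2}\sum_i(U_i-2Ku_i).$$
We have $|\lambda d_i|\le1$ and $0\le U_i\le K^2$.

- $G_1$ is $\mathbb I$-controlled because $e^x\le1+x+x^2$ for $|x|\le1$.
- $G_2$ is $\mathbb I$-controlled because $e^{-x}\le1-x/2$ on $[0,1]$.
- $G_3$ is $\mathbb M$-controlled because $e^x\le1+2x$ on $[0,1]$ and $\mathbb E_{\mathbb M}[U_i\mid z,X_{<i}]\le Ku_i$.

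Since $\sum_i\bar U_i=2K^2(G_2+G_3)+4K\sum_iu_i$, we obtain
$$\sum_id_i=\frac{G_1}\lambda+\lambda\sum_iV_i\le80K^2G_1+4\lambda(1-\rho)\Big[2K^2(G_2+G_3)+5K\sum_iu_i\Big].$$
The stated inequality follows from $20\lambda Ku_i\le\kappa_i/2$.

If no $f_i$ depends on $z$, then $G_1,G_2$ are functions of $(Y,X)$, which has the same law under $\mathbb I$ and $\mathbb Q$. The last assertion follows from $U_i\le u_i/\pi_*$. ∎

Applying Lemma 1 to the decoder costs a multiple of $R$. This is too much when $\rho$ is close to one. In that case we apply it to the model's sequential predictions, which do not involve $z$, and correct for their noisy context by an exact identity.

Let $b_i=b_i(\cdot\mid X_{<i})$ be the $\pi_i$-density of $X_i$ given $X_{<i}$ under $\mathbb M$. It is an average of the densities $\ell_{z,i}$, so $1/K\le b_i\le K$. Also $h(X)=\prod_ib_i(X_i)$. Define
$$\delta=\frac{1-\rho}\rho,\qquad \psi_i=\frac{\ell_{z,i}}{b_i},\qquad \xi_i=1-\frac{\pi_i\psi_i}{\psi_i(X_i)}.$$

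**Lemma 2 (Denoising identity).**
$$h(Y)=\mathbb E_{\mathbb B}\Big[\prod_i b_i(Y_i\mid X_{<i})\,(1+\delta\xi_i)\;\Big|\;Y\Big].$$

*Proof.* Put $a_i=\psi_i+\delta(\psi_i-\pi_i\psi_i)$. Then $\rho a_i+(1-\rho)\pi_ia_i=\psi_i$, so
$$\mathbb E_{\mathbb I}\big[b_i(Y_i)\,a_i(X_i)\mid Y,z,X_{<i}\big]=b_i(Y_i)\psi_i(Y_i)=\ell_{z,i}(Y_i).$$
The right side does not depend on $X_{<i}$. Integrating out $X_m,\dots,X_1$ and then $z$ gives
$$\mathbb E_{\mathbb I}\Big[\prod_ib_i(Y_i)\,a_i(X_i)\;\Big|\;Y\Big]=h(Y).$$
Finally, $a_i(X_i)=\psi_i(X_i)(1+\delta\xi_i)$ and $\prod_i\psi_i(X_i)=\ell_z(X)/h(X)=d\mathbb B/d\mathbb I$. ∎

**Case 1: $\delta\le1/(16K^4)$.** Put $\zeta_i=1-1/b_i(X_i)$ and $\kappa_i=-\pi_i\log b_i$. Since $|\xi_i|\le K^4$ and $|\zeta_i|\le K$, both $|\delta\xi_i|$ and $|\delta\zeta_i|$ are below $1/2$. Let $\Xi=\sum_i\log(1+\delta\xi_i)$. By Lemma 2,
$$F_1=\sum_i\log b_i(Y_i)+\Xi-\Gamma(Y)$$
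is $\mathbb B$-controlled.

We now bound $\Xi$ from below. Under $\mathbb M$, the variable $\xi_i$ is the sum of two martingale differences, for two different filtrations:
$$\mathbb E_{\mathbb M}[\zeta_i\mid X_{<i}]=0,\qquad \mathbb E_{\mathbb M}[\xi_i-\zeta_i\mid z,X_{<i}]=0.\tag3$$
The first identity is immediate. For the second, $X_i$ has conditional density $\ell_{z,i}=b_i\psi_i$, so $\xi_i$ and $\zeta_i$ both have conditional mean $1-\pi_i\psi_i$. By the first identity,
$$F_2=\sum_i\log(1-\delta\zeta_i)$$
is $\mathbb M$-controlled.

Let $v_i=1-\pi_i\sqrt{\ell_{z,i}b_i}=\frac12\pi_i(\sqrt{\ell_{z,i}}-\sqrt{b_i})^2$. We have the pointwise bounds
$$\ell_{z,i}/\psi_i^2\le K^3,\qquad (\psi_i-1)^2\le4K^3(\sqrt{\ell_{z,i}}-\sqrt{b_i})^2,\qquad |1-1/b_i|\le K|\log b_i|.$$
They give
$$\mathbb E_{\mathbb M}[\xi_i^2\mid z,X_{<i}]\le K^3\,\mathrm{Var}_{\pi_i}(\psi_i)\le8K^6v_i,\qquad
\mathbb E_{\mathbb M}[\zeta_i^2\mid z,X_{<i}]\le K^3\,\pi_i(\log b_i)^2\le2K^4\kappa_i .$$
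For $|x|,|y|\le1/2$,
$$\frac1{(1+x)(1+y)}\le\frac{(1+x)^{-2}+(1+y)^{-2}}2\le1-x-y+4(x^2+y^2).$$
Take $x=\delta\xi_i$ and $y=-\delta\zeta_i$, and use the second identity in (3). It follows that
$$F_3=-\Xi-F_2-\delta^2\sum_i(32K^6v_i+8K^4\kappa_i)$$
is $\mathbb M$-controlled.

Next, $\mathbb E_{\mathbb M}[\psi_i(X_i)^{-1/2}\mid z,X_{<i}]=1-v_i\le e^{-v_i}$. Hence $\sum_i(v_i-\frac12\log\psi_i(X_i))$ is $\mathbb M$-controlled. Moreover,
$$\mathbb E_{\mathbb Q}\sum_i\log\psi_i(X_i)=R-\mathrm{KL}(\mathbb Q\|\mathbb B)\le R.$$
By (2),
$$\mathbb E_{\mathbb Q}\sum_iv_i\le\varepsilon+R/2.\tag4$$

The definitions of $F_1$ and $F_3$ give the identity
$$\Gamma(X)-\rho\Gamma(Y)=\sum_i\big[\log b_i(X_i)-\rho\log b_i(Y_i)\big]+\rho(F_1+F_2+F_3)+\rho\delta^2\sum_i(32K^6v_i+8K^4\kappa_i).$$
Apply Lemma 1 with $f_i=b_i$. Its negative term absorbs the terms in $\kappa_i$, because $8K^4\rho\delta^2\le(1-\rho)/2$. Taking positive parts and using (2) and (4), we get
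$$
\begin{aligned}
\mathbb E(\Gamma(X)-\rho\Gamma(Y))_+&\le80K^2+\tfrac1{10}(2+\varepsilon)+3(1+\varepsilon)+32K^6\rho\delta^2(\varepsilon+R/2)\\
&\le84K^2+4\varepsilon+17K^6(1-\rho)^2R .
\end{aligned}
$$

**Case 2: $\delta>1/(16K^4)$.** Write
$$\Gamma(X)-\rho\Gamma(Y)=\log\frac{h(X)}{\ell_z(X)}+\big[\log\ell_z(X)-\rho\log\ell_z(Y)\big]+\rho\log\frac{\ell_z(Y)}{h(Y)}.$$
The first logarithm is $\mathbb B$-controlled and the last is $\mathbb I$-controlled. Apply Lemma 1 with $f_i=\ell_{z,i}$ to the bracket. By (2),
$$
\begin{aligned}
\mathbb E(\Gamma(X)-\rho\Gamma(Y))_+&\le(1+\varepsilon)+80K^2(1+R)+\tfrac1{10}(2+R+\varepsilon)+(1+R)\\
&\le2\varepsilon+83K^2+82K^2R.
\end{aligned}
$$
In this case $1-\rho\ge1/(17K^4)$, so $82K^2\le24000K^{10}(1-\rho)^2$. This completes the proof. ∎

### A.2 Proof of Theorem 2

Let $\nu$ be uniform on $\mathcal Z$, and let the encoder return a best code $z$ for $X$. Then $R=\log|\mathcal Z|$, $\Gamma(X)=\log\ell_z(X)$ and $\Gamma(Y)\ge\log\ell_z(Y)$. Apply Lemma 1 with $f_i=\ell_{z,i}$, where now $G_3\le0$. By (2), the expected positive part is at most $(80K^2+\frac1{10})(1+R)$. ∎

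### A.3 Proof of Proposition 1

Code each entry as $+1$ if it agrees with the pattern and as $-1$ otherwise. Then $X$ and $Y$ have i.i.d. entries with means $s$ and $s'$. Put $t=s'-s$ and $c=1-1/K$, and let a bar denote the average of a vector.

Take codes $z\in\{\pm1\}^m$ and the $K$-soft decoder $\ell_{z,i}(x)=1+cz_ix$. Let $\nu_0$ have i.i.d. entries of mean $s/c\le s+1/K$. With prior $\nu_0$, the model generates exactly $P$. Let $\nu$ be $\nu_0$ conditioned on $\bar z\le s+2/K$, and use the posterior as encoder.

The discarded event has probability $\beta=e^{-\Omega(m)}$. Let $M$ and $M'$ be the graph laws generated by the kept and discarded parts of $\nu_0$. Then $P=(1-\beta)M+\beta M'$, and by convexity
$$\varepsilon=\mathrm{KL}(P\|M)\le\beta\,\mathrm{KL}(M'\|M)\le\beta m\log(2K)\to0.$$

The event $\mathcal A=\{\bar x\ge s'-1/K\}$ has probability $1-o(1)$ under $\mathcal P_{s'}$. Under $M$, it requires at least $0.48\,tm$ entries of $x$ to differ from $z$. Each entry differs independently with probability $1/(2K)\le t/200$. The binomial tail bound gives
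$$M(\mathcal A)\le(e/96)^{0.48\,tm}\le e^{-1.7\,tm}.$$
By data processing, $\mathrm{KL}(\mathcal P_{s'}\|M)\ge1.6\,tm$ for large $m$.

The derivative of $\mathrm{KL}(\mathcal P_u\|\pi)$ in $u$ is $m\operatorname{artanh}u$, which is at most $0.55\,m$ for $u\le1/2$. Therefore
$$\mathbb E\Gamma(Y)=\mathrm{KL}(\mathcal P_{s'}\|\pi)-\mathrm{KL}(\mathcal P_{s'}\|M)\le D-1.05\,tm,$$
while $\mathbb E\Gamma(X)=D-\varepsilon$. ∎

### A.4 Proof of Theorem 3

**Part (a).** Put $L=\log(1/\pi_*)$, $\lambda=1/(3+3L)$ and $\kappa=\rho^{1/3}\lambda$. Norms are taken with respect to $\pi$.

*Step 1: hypercontractivity.* Following Gross [14], we show that every $F>0$ satisfies
$$\|T_{\sqrt\rho}F\|_{1/\kappa}\le\|F\|_{1/\lambda}.\tag5$$
By Minkowski's inequality, such bounds tensorize, so it suffices to treat one entry. Let $F_t=T_{e^{-t}}F$, $\beta=\lambda e^{-2t/3}$ and $G=F_t^{1/\beta}/\pi F_t^{1/\beta}$. Then $\pi G=1$ and $G\le e^L$. Differentiating, and using $\pi G^\beta\le1$, gives
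$$\frac d{dt}\log\|F_t\|_{1/\beta}=\frac{2\beta}3\pi(G\log G)+\pi(G^{1-\beta})\,\pi(G^\beta)-1\le\frac{2\beta}3\pi(G\log G)-\pi\chi(G),$$
where $\chi(x)=\beta+(1-\beta)x-x^{1-\beta}$.

We have $\chi(1)=\chi'(1)=0$. On $(0,e^L]$,
$$\chi''(x)\ge\frac{\beta(1-\beta)e^{-\beta L}}x\ge\frac{2\beta}{3x}.$$
Hence $\chi(x)\ge\frac{2\beta}3(x\log x-x+1)$, and the derivative is nonpositive. Taking $e^{-t}=\sqrt\rho$ proves (5).

*Step 2: the exact likelihood.* Generate $Y\to Z\to X$ by two steps of $T_{\sqrt\rho}$. Let $u$ and $g$ be the $\pi$-densities of $Z$ and $X$, both of which are positive. Reversibility gives $g=T_{\sqrt\rho}u$, so
$$\mathbb E[u(Z)/g(Y)]=1.$$
By Hölder's inequality and (5),
$$\mathbb E\big[g(X)^\lambda u(Z)^{-\kappa}\big]=\pi\big(u^{1-\kappa}\,T_{\sqrt\rho}\,g^\lambda\big)\le\|u^{1-\kappa}\|_{1/(1-\kappa)}\|g^\lambda\|_{1/\lambda}=1.$$
Combine these two bounds by Hölder's inequality, with respective weights $\kappa/(1+\kappa)$ and $1/(1+\kappa)$. The factor $u(Z)$ cancels, leaving
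$$\mathbb E\exp\Big(\frac\lambda{1+\kappa}\big[\log g(X)-\rho^{1/3}\log g(Y)\big]\Big)\le1.\tag6$$
By Jensen's inequality, the coefficient may be lowered to $\lambda/(1+\lambda)=1/(4+3L)$.

*Step 3: schedules.* Let $g_S$ be the density of $X_S$. Put $\Phi_x(\alpha)=\mathbb E_S\log g_S(x_S)$, where $S\subseteq[m]$ contains each index independently with probability $\alpha$. Differentiating this polynomial gives
$$\Phi_x'(\alpha)=\sum_i\mathbb E_{S\subseteq[m]\setminus\{i\}}\log\frac{g_{S\cup\{i\}}(x)}{g_S(x)}=-\log\pi(x)-\mathcal E_\alpha(x).$$
Since $\Phi_x(0)=0$, integration by parts yields
$$\Gamma(x)=w(1)\Phi_x(1)+\int_0^1(-w'(\alpha))\,\Phi_x(\alpha)\,d\alpha.$$
If $w'\le0$, then $\Gamma/w(0)$ is a convex combination of the functions $\log g_S$. Inequality (6) holds for each pair $(Y_S,X_S)$, so convexity of the exponential proves (a).

**Part (b).** Code entries as $\pm1$ and put
$$k(u,v)=\tfrac{1+u}2\log(1+v)+\tfrac{1-u}2\log(1-v).$$
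Take $s'=1$ and $s=\rho$, and fix $0<\alpha_1<\alpha_2<1$. Select $N$ single entries and $\lfloor\tau N\rfloor$ further disjoint pairs of entries. All other entries are independent and uniform. Define two laws.

- Under $\mu_A$, the singles are i.i.d. with mean $\rho$, and the pairs are uniform.
- Under $\mu_B$, all singles equal $+1$, and each pair consists of two copies of an independent uniform sign.

Let $\mathcal P=(1-e^{-\gamma N})\mu_A+e^{-\gamma N}\mu_B$. After the noise, the two components have the following densities on a visible set $S$:
$$g^A_S=\prod_{\text{singles }i\in S}(1+\rho^2x_i),\qquad g^B_S=\prod_{\text{singles }i\in S}(1+\rho x_i)\prod_{\text{pairs }\{i,j\}\subseteq S}(1+\rho^2x_ix_j).$$

The graph $Y$ comes from $\mu_A$ with probability $1-o(1)$. At visibility $\alpha$, the law of large numbers shows that $\frac1N\log g_S^A(Y)$ and $\frac1N\log(e^{-\gamma N}g_S^B(Y))$ converge in probability to
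$$A(\alpha)=\alpha k(\rho,\rho^2),\qquad B(\alpha)=-\gamma+\alpha k(\rho,\rho)+\alpha^2\tau k(0,\rho^2).$$
Here $A\ge0$ and $k(0,\rho^2)<0$. Choose $\gamma,\tau>0$ so that
$$B(\alpha)=\frac{k(\rho,\rho)}{\alpha_1+\alpha_2}(\alpha-\alpha_1)(\alpha_2-\alpha).$$

If $A(\alpha)\ne B(\alpha)$, the posterior weight of the component with the larger limit tends to one in probability. All predicted probabilities lie in $[\frac{1-\rho}2,\frac{1+\rho}2]$. Summing the expected savings over singles and pairs therefore gives
$$\tfrac1N\,\mathbb E\big[-\log\pi(Y)-\mathcal E_\alpha(Y)\big]\to\begin{cases}A'(\alpha),&A(\alpha)>B(\alpha),\\ B'(\alpha),&B(\alpha)>A(\alpha).\end{cases}$$

If $w$ is not nonincreasing, choose $[\alpha_1,\alpha_2]$ on which $w'>0$. Bounded convergence and integration by parts give
$$\tfrac1N\,\mathbb E\Gamma(Y)\to k(\rho,\rho^2)-\int_{\alpha_1}^{\alpha_2}w'\,(B-A)_+\,d\alpha.$$
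As $\rho\to0$, we have $k(\rho,\rho^2)=O(\rho^3)$ and $k(\rho,\rho)\sim\rho^2/2$. The limit is thus negative for small $\rho$.

For a point mass at $\alpha_0$, choose $\frac{\alpha_1+\alpha_2}2<\alpha_0<\alpha_2$. For small $\rho$, the limit is then $B'(\alpha_0)<0$.

In both cases, $\mathbb E\Gamma(Y)<0\le\mathbb E\Gamma(X)$ for large $N$. ∎

### A.5 Proof of Theorem 4

Assume $\varepsilon<\infty$, and translate so that $\mathbb EX=0$. Draw $z\sim q(\cdot|X)$, and put $Z=\hat x(z)$ and $W=X-Z$. Write $\|V\|^2=\mathbb E|V|^2$. Let $A=\min\{I,\mathrm{Cov}(X)^{-1}\}$, defined spectrally, and let $B=I-A$. Then $\operatorname{tr}A=J$ and $\|AX\|^2\le J$.

Encode $Y$ by adding noise and then applying $q$. This encoder has rate $R-\mathsf I$, where $\mathsf I$ is the conditional mutual information of $N$ and $z$ given $Y$. Also,
$$\|Y-Z\|^2=\|W\|^2-td+2\sqrt t\,\mathbb E[Z\cdot N].$$
Hence
$$\mathbb E\mathcal L(Y)\le\mathbb E\mathcal L^q(X)-\frac{td}2+\sqrt t\,\mathbb E[Z\cdot N]-\mathsf I.\tag7$$

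Let $V=N-\sqrt t(Z-BX)$. Given $(Y,z)$, it is an affine function of $N$ with matrix $I+tB$. Its conditional differential entropy is at most $\frac d2\log(2\pi)+\frac12\|V\|^2$, where $\pi$ is here the circle constant. Therefore
$$\mathsf I\ge\frac{d-\|V\|^2}2+\log\det(I+tB)\ge\sqrt t\,\mathbb E[Z\cdot N]-\frac t2\|Z-BX\|^2-\frac{t^2d}2.\tag8$$
The second step uses $\mathbb E[N\cdot BX]=\sqrt t\operatorname{tr}B$ and $\log\det(I+tB)\ge t\operatorname{tr}B-t^2d/2$.

By the chain rule, the mean divergence of the law of $W$ given $z$ from $\mathcal N(0,I)$ is at most $\varepsilon$. Talagrand's inequality [19] bounds the squared 2-Wasserstein distance to $\mathcal N(0,I)$ by twice the divergence. It yields a standard Gaussian $G$, independent of $z$, with $\|W-G\|\le a:=\sqrt{2\varepsilon}$.

Put $X'=Z+G$. Then $\|AX'\|\le\sqrt J+a$, and
$$\|AX'-G\|^2=\|AX'\|^2-2J+d\le(\sqrt d+a)^2-J.$$
Since $Z-BX=(AX'-G)-B(W-G)$,
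$$\|Z-BX\|^2\le(\sqrt d+2a)^2-J\le d-J+6\sqrt{\varepsilon d}+8\varepsilon.$$
Insert this bound and (8) into (7), and use $\mathbb E\mathcal L^q(X)\le\mathbb E\mathcal L(X)+\varepsilon$. ∎

### A.6 Proof of Corollary 1

The bound on $\Delta$ follows by taking expectations in (1). By invariance, we may fix the labeling of $H$. The entries of $X$ are then independent, and their variances sum to at most $mp$. The same holds for $Y$. By the Efron–Stein inequality [18], both $\mathcal L(X)$ and $\mathcal L(Y)$ have variance at most $\Lambda^2mp$.

Chebyshev's inequality for the difference of independent copies gives the first AUROC bound. With probability at least $1-8\Lambda^2mp/\Delta^2$, both losses are strictly within $\Delta/2$ of their means. On this event, the two-sided score ranks the pair correctly. ∎

## Appendix B. Further Analysis and Discussion

### B.1 Information in a noisy cycle

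Let $f$ count the non-isolated nodes. The probability that a given node is isolated tends to $e^{-2}$ under $\pi$. Under $P$, it tends to $(1-s)^2e^{-2(1-s)}$, which is smaller. Hence $\mathbb E_Pf-\mathbb E_\pi f\ge cn$ for some $c=c(s)\in(0,1)$ and all large $n$.

Under $\pi$, the edge-exposure martingale of $f$ has increments bounded by $2$ and conditional variances at most $4p$. Since $mp=n$,
$$\log\mathbb E_\pi e^{\lambda(f-\mathbb E_\pi f)}\le4\lambda^2n\qquad(0\le\lambda\le1/2).$$
The Donsker–Varadhan inequality with $\lambda=c/8$ gives $D\ge c^2n/16$.

### B.2 A different pattern can flip

Train the perfect masked model with $w\equiv1$ on uniformly relabeled Syn-Com graphs with $s=0.4$. By convexity, $\mathbb E\Gamma(X)\le m\,k(0.4,0.4)$.

Now test it on the ring lattice, which joins nodes at cyclic distance at most $n/4$. Split the ring into two equal arcs. A fraction $2j/n$ of the pairs at distance $j<n/2$ cross the split. In $\pm1$ coding, the correlation of the lattice with the corresponding two-clique graph is thus the average of $|1-4j/n|$, up to $o(1)$. This average tends to $1/2$.

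The saving on the lattice is therefore at least $m\,k(\frac12-o(1),0.4)-n\log2$. Since $k(\cdot,0.4)$ is strictly increasing, this exceeds $\mathbb E\Gamma(X)$ by $\Omega(n^2)$. A model trained perfectly on weak communities prefers this cyclic pattern to its own training graphs.
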